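# Nearly Optimal NP-Hardness of Approximating Plaid Models and Matrix Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the sum of squares explained by a plaid model can be maximized in polynomial time. Let $n$ be the larger dimension of the matrix and let $\varepsilon>0$ be fixed. The results are as follows. (1) A greedy spectral algorithm has ratio $O(\log^2 n)$ for uniform layers, and $O(\log n)$ for layers with gene or condition effects. For every fixed number of layers, the ratios $(\log n)^{2-\varepsilon}$ and $(\log n)^{1-\varepsilon}$, respectively, are NP-hard to achieve. (2) The discrepancy of a regular graph on $n$ vertices is NP-hard to approximate within $(\log n)^{1-\varepsilon}$, so the eigenvalue estimate is nearly optimal. For symmetric matrices with at most $d$ non-zero entries per row, $d$ a large constant, the best ratio is $\Theta(\log d)$ unless $\mathrm{P}=\mathrm{NP}$. (3) The bounds in terms of $n$ rest on a new polynomial-size Label Cover construction. On inputs of size $N$ it has error $O(1/L)$ against lists of $2^L$ labels, where $L\ge(\log N)^{1-\varepsilon}$.

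**Key Words.** Microarray data analysis, Plaid model, NP-hardness, Approximation, Discrepancy, Expander mixing lemma, Label Cover.

## 1. Introduction

A microarray experiment produces a matrix with one row per gene and one column per condition. A biological process usually involves only some genes and some conditions, and one gene may take part in several processes. The plaid model of Lazzeroni and Owen [18] reflects this by writing the matrix as a sum of layers, each supported on a submatrix. The layers are fitted one at a time by least squares, and each is judged by the sum of squares that it explains.

Tan, Chua, Zhang and Zhu [22] proved that it is NP-complete to decide whether a matrix is exactly a sum of $K$ non-negative uniform layers, where $K$ is part of the input. They took this as a justification for heuristics. Real data never fit exactly, however, and only a few layers are kept. Their theorem leaves open how close an efficient method can come to the best such fit.

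Here we answer this question for the explained sum of squares, up to an arbitrarily small loss in the exponent. Thresholding singular vectors loses a factor $O(\log^2 n)$ for uniform layers and $O(\log n)$ for the other kinds. We prove that neither exponent can be lowered unless $\mathrm{P}=\mathrm{NP}$, even for one layer.

The best uniform layer is governed by the *discrepancy* of the matrix. For a regular graph, the discrepancy is the best constant in the expander mixing lemma. Bollobás and Nikiforov [6] and Bilu and Linial [5] showed that the spectral norm determines it within a logarithmic factor, and that this factor is attained (see also [19] and [21]). We show that no polynomial-time estimate is substantially better unless $\mathrm{P}=\mathrm{NP}$. The closest published hardness result that we know concerns the related QP-Ratio problem. For that problem, Bhaskara et al. [4] excluded an approximation scheme if $\mathrm{P}\ne\mathrm{NP}$, and constant ratios under other hypotheses.

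As in the hardness proofs for Unique Coverage [8], [15], we obtain a gap $L$ by forcing every solution of a negative instance to spread over $L$ scales. Our reduction needs Label Cover instances that have error about $1/L$ even when a vertex may hold $2^{\Theta(L)}$ labels. The polynomial-size instances of Moshkovitz and Raz [20], Dinur and Harsha [11], and Dinur and Steurer [14] have inverse polylogarithmic error, which protects only against polylogarithmic lists. The theorem of Dinur and Safra [13] allows very long lists, but does not give small error. Parallel repetition gives both, at superpolynomial size. We obtain both at polynomial size by arranging runs of an algebraic verifier in a grid. This is the main new step.

The hardness bounds in terms of $n$ use one substantial outside result, the low-degree test of Arora and Sudan [2]. All reductions are deterministic, and logarithms are to base 2.

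## 2. The Plaid Model Approximation Problem

Throughout, $\mathbf 1_I$ is the indicator vector of a non-empty set $I$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1. The Problem

A *layer* on a gene set $I$ and a condition set $J$ is a matrix that vanishes outside $I\times J$. On $I\times J$ its entries have one of the forms
$$c,\qquad c+\alpha_i,\qquad c+\beta_j,\qquad c+\alpha_i+\beta_j,$$
with real parameters. Layers of the first form are *uniform*, and the others are *layers with effects*. The permitted form is fixed in advance.

**Plaid Model Approximation**

*Instance:* A rational matrix $A$ with larger dimension $n\ge2$, and a positive integer $K$.

*Question:* Find a sum $P$ of at most $K$ layers that maximizes the *gain* $\|A\|_F^2-\|A-P\|_F^2$.

The optimal solutions are exactly the least-squares fits. The *discrepancy* of $A$ is
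$$\operatorname{disc}(A)=\max_{I,J}\frac{|\mathbf 1_I^{T}A\mathbf 1_J|}{\sqrt{|I||J|}}.$$
It is a norm, and $\operatorname{disc}(A)\le\|A\|$. The best uniform layer has gain $\operatorname{disc}(A)^2$. If $A$ is an orthogonal projection, the Cauchy–Schwarz inequality gives
$$\operatorname{disc}(A)=\max_I\frac{\|A\mathbf 1_I\|^2}{|I|}=\max_I\ \max_{y=Ay,\ \|y\|\le1}\frac{\langle \mathbf 1_I,y\rangle^2}{|I|}.\tag{1}$$

### 2.2. A Spectral Algorithm

The rounding below is known [6], [19], [21]. We include it because it sets the target for the lower bounds.

**THEOREM 2.1.** *Plaid Model Approximation has a polynomial-time algorithm with ratio $O(\log^2 n)$ for uniform layers and $O(\log n)$ for layers with effects. The ratios do not depend on $K$.*

PROOF. If $x_1\ge\dots\ge x_n\ge x_{n+1}=0$, then $x=\sum_i(x_i-x_{i+1})\mathbf 1_{\{1,\dots,i\}}$ and
$$\sum_i(x_i-x_{i+1})\sqrt i\le\sum_i x_i/\sqrt i=O(\sqrt{\log n})\|x\|.$$
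Apply this to the positive and negative parts of a unit vector. It becomes a combination of the vectors $\mathbf 1_I/\sqrt{|I|}$, over its threshold sets $I$, whose coefficients have absolute sum $O(\sqrt{\log n})$.

Given the current residual $R$, compute unit vectors $x,y$ with $x^TRy\ge\|R\|/2$. Some threshold sets $I$ of $x$ and $J,J'$ of $y$ satisfy
$$\frac{(\mathbf 1_I^TR\mathbf 1_J)^2}{|I||J|}=\Omega\Big(\frac{\|R\|^2}{\log^2n}\Big),\qquad \frac{\|R\mathbf 1_{J'}\|^2}{|J'|}=\Omega\Big(\frac{\|R\|^2}{\log n}\Big).$$
These are the gains of a uniform layer and of a layer with gene effects. Condition effects are symmetric. Each of these layers has rank one. Subtract the appropriate layer and repeat, for $\min(K,n)$ steps in all.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. After $j$ steps, $\|R\|\ge\sigma_{j+1}$, and the gains of the steps add up. On the other hand, a sum of $K$ layers has rank at most $2K$, so its gain is at most $2\sum_{j\le K}\sigma_j^2$. □

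### 2.3. NP-Hardness

**THEOREM 2.2.** *Fix $K\ge1$ and $\varepsilon>0$. Plaid Model Approximation with $K$ layers is NP-hard to approximate within $(\log n)^{2-\varepsilon}$ for uniform layers, and within $(\log n)^{1-\varepsilon}$ for each kind of layer with effects.*

We derive this from the following theorem, which is proved in Sections 3 and 4.1.

**THEOREM 2.3.** *Fix $\varepsilon>0$. Given a graph on $N$ vertices, $N$ sufficiently large, one can compute in polynomial time a rational $n\times n$ orthogonal projection $A$ with zero row sums, and an integer $L$ with $(\log N)^{1-\varepsilon}\le L\le n$, such that:*

(i) *if the graph is 3-colorable, then $\operatorname{disc}(A)\ge1/48$;*

(ii) *otherwise, $\operatorname{disc}(A)\le272/L$.*

PROOF OF THEOREM 2.2. Apply Theorem 2.3 with $\varepsilon/3$. In case (i), one uniform layer has gain at least $48^{-2}$.

In case (ii), let $P$ be a sum of $K$ layers. Membership in the layers divides the genes into at most $2^K$ classes, and likewise the conditions. Let $P_1$ and $P_2$ be the orthogonal projections onto the vectors that are constant on these classes. If the layers are uniform, then $P=P_1PP_2$, so the gain is at most
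$$\|P_1AP_2\|_F^2\le4^K\operatorname{disc}(A)^2.\tag{2}$$
In general, $P$ lies in the linear space of matrices $P_1X+YP_2$. Its gain is at most the squared norm of the projection of $A$ onto that space. By (1), this is at most
$$\|P_1A\|_F^2+\|AP_2\|_F^2\le2^{K+1}\operatorname{disc}(A).$$
The gaps are therefore $\Omega(L^2)$ and $\Omega(L)$. Since $\log n=O(\log N)$, the theorem follows. □

REMARKS. The hard matrices have zero row and column sums, so removing a background layer first changes nothing. The bound for uniform layers also holds for the semidiscrete decomposition [17] with a fixed number of terms. Indeed, a uniform layer is one such term, and every term is a sum of four uniform layers.

## 3. The Label Cover Problem with Lists

### 3.1. Definitions

A *game* $G$ consists of a bipartite multigraph $(U,V,E)$, a label set $\Sigma_u$ for each $u\in U$, a label set $B$ for $V$, and a map $\pi_e:\Sigma_{u_e}\to B$ for each edge $e=(u_e,v_e)$. All vertices of $U$ have the same degree $D$. The game is *satisfiable* if the vertices can be labeled so that every $\pi_e$ maps the label of $u_e$ to that of $v_e$.

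For a non-negative function $\varphi$ on $V\times B$, put
$$\|\varphi\|_1=\mathbb E_{e\in E}\sum_{b}\varphi(v_e,b),\qquad G\varphi(u)=\max_{a\in\Sigma_u}\ \mathbb E_{e\ni u}\,\varphi(v_e,\pi_e(a)),$$
where an empty maximum is 0. The operator $G$ is monotone, subadditive and positively homogeneous, and $\mathbb E_uG\varphi(u)\le\|\varphi\|_1$. This operator view is in the spirit of [14].

Write $t_+=\max(t,0)$. We call $G$ *$(\eta,\theta)$-sound* if
$$\mathbb E_u\big(G\varphi(u)-\eta\big)_+\le\theta\|\varphi\|_1\quad\text{for all }\varphi:V\times B\to[0,1].\tag{3}$$
By convexity, it suffices to check indicator functions, that is, assignments of lists of labels to $V$. If the lists have average length $\ell$, then (3) implies that every labeling of $U$ maps into them on at most a fraction $\eta+\theta\ell$ of the edges.

**THEOREM 3.1.** *Fix $\varepsilon>0$. Given a graph on $N$ vertices, $N$ sufficiently large, one can compute in polynomial time a game and an integer $L$ with $(\log N)^{1-\varepsilon}\le L=O(\log N)$. The game is satisfiable if the graph is 3-colorable, and is $(1/L,2^{-6L})$-sound otherwise.*

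The proof occupies the rest of this section. In the *product* of two games, the vertices, edges and labels are pairs. A product of satisfiable games is satisfiable.

**LEMMA 3.1.** *If $G_i$ is $(\eta_i,\theta_i)$-sound with $\eta_i>0$ for $i=1,2$, then their product $G$ is $(\eta_1\eta_2,\theta_1+\theta_2)$-sound.*

PROOF. Let $G_i$ act on the $i$th coordinate. Then $G\varphi\le G_1G_2\varphi$. Write $G_2\varphi=\varphi'+\varphi''$, where $\varphi'=\min(G_2\varphi,\eta_2)$. With norms averaged over $u_2$, we have $\|\varphi'\|_1\le\|\varphi\|_1$ and $\|\varphi''\|_1\le\theta_2\|\varphi\|_1$. Now take expectations in
$$(G\varphi-\eta_1\eta_2)_+\le\eta_2\big(G_1(\varphi'/\eta_2)-\eta_1\big)_++G_1\varphi''.\qquad\square$$

### 3.2. Reading a Polynomial with Few Queries

Let $F$ be a prime field. A random line in $F^\nu$ is a map $\tau\mapsto p+\tau y$ with $p,y$ uniform. We use the following weak form of the Arora–Sudan theorem [2]; a stronger form is proved in [16].

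**LOW-DEGREE TEST.** *There is an absolute constant $c_0$ with the following property. Let $d\ge1$, $0<\delta\le1/2$ and $|F|\ge(\nu d/\delta)^{c_0}$. Suppose that the restriction of $f:F^\nu\to F$ to a random line has expected agreement at least $\delta$ with its closest polynomial of degree at most $d$. Then $f$ agrees with a polynomial of total degree at most $d$ on a fraction at least $\delta^{c_0}$ of $F^\nu$.*

In the rest of Section 3, constants may depend on a fixed integer $k$. Given a parameter $h\ge4$, we call a quantity *noticeable* if it is at least $h^{-O(1)}$. An implication between noticeable quantities has the following meaning. For all exponents in the hypothesis there is a constant $c$ such that the conclusion holds with the bound $h^{-c}$ whenever $|F|\ge h^c$. Only a bounded number of such implications will be used, so one field of size $h^{O(1)}$ serves for all of them. Agreement with a partial function is counted only on its domain.

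**LEMMA 3.2.** *Let $\nu,s,d\le h^4$, and let $f$ be a partial function from $F^\nu$ to $F^s$. Suppose that on a noticeable fraction of lines, $f$ has noticeable agreement with a polynomial map of degree at most $d$. Then $f$ has noticeable agreement on $F^\nu$ with a polynomial map of degree at most $d$.*

PROOF. For $\lambda\in F^s$, put $\tilde f(z,\lambda)=\langle\lambda,f(z)\rangle$ if $f(z)$ is defined, and $\tilde f(z,\lambda)=\lambda_1^{d+2}$ otherwise. The low-degree test with degree $d+1$ gives a polynomial $\tilde Q$ that has noticeable agreement with $\tilde f$.

For a fixed $z$, the agreement in $\lambda$ is at most $(d+2)/|F|$, unless $f(z)$ is defined and $\tilde Q(z,\lambda)=\langle\lambda,f(z)\rangle$ identically. The latter therefore holds for a noticeable fraction of $z$. The coefficients of $\lambda_1,\dots,\lambda_s$ in $\tilde Q$ form the required map. □

Let $m\ge2$ and $h_k=(2m)^{m^k}$, so that $h_{k+1}=h_k^m$. We define randomized procedures $\mathcal R_k$, called *readers*, using the power substitution of Dinur et al. [10]. A reader receives $\tau\in F$ and $v\in F^s$ and has access to a proof. Its purpose is to check that the polynomial encoded by the proof takes the value $v$ at $\tau$.

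The proof for $\mathcal R_0$ is a single entry, a polynomial map $g:F\to F^s$ of degree less than $h_0^2$. The reader accepts if $g(\tau)=v$.

The proof for $\mathcal R_{k+1}$ consists of a table $\Gamma:F^{2m}\to F^s$ and two families of proofs for $\mathcal R_k$. Put
$$\gamma(\tau)=(\tau,\tau^{h_k},\dots,\tau^{h_k^{2m-1}}).$$
The reader picks $y_1,y_2\in F^{2m}$ and $\tau_1,\tau_2\in F$ uniformly. It sets $z=\gamma(\tau)+\tau_1y_1$ and $p=z-\tau_2y_2$. If $\tau_1=0$, it ignores all answers and accepts. Otherwise it accepts if both of the following calls accept:

1. $\mathcal R_k$ on $\big(\tau_1,(\Gamma(z)-v)/\tau_1\big)$, with the proof of the first family indexed by $(\tau,y_1)$;
2. $\mathcal R_k$ on $(\tau_2,\Gamma(z))$, with the proof of the second family indexed by $(p,y_2)$.

Thus $\mathcal R_k$ makes one query to each of $2^{k+1}-1$ tables, at positions that depend only on $\tau$ and on $O(m)$ random field elements. Each answer has at most $4m^2s$ field elements.

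**LEMMA 3.3.** *Let $h\ge\max(h_k,s)$.*

(i) *For every $g:F\to F^s$ of degree less than $h_k^2$, there is a proof with which $\mathcal R_k$ always accepts $(\tau,g(\tau))$.*

(ii) *Fix a proof and a partial function $v$ from $F$ to $F^s$. Suppose that, with noticeable probability over $\tau$ and the reader's choices, $v(\tau)$ is defined and $(\tau,v(\tau))$ is accepted. Then $v$ has noticeable agreement with a polynomial map of degree at most $h_k^4$.*

PROOF. Both parts are clear for $k=0$. We pass from $k$ to $k+1$.

(i) Write the exponents in $g$ in base $h_k$. This gives a polynomial $\Gamma$ of degree less than $2mh_k\le h_k^2$ with $\Gamma\circ\gamma=g$. For the two calls, use the proofs of the polynomials $(\Gamma(\gamma(\tau)+Ty_1)-g(\tau))/T$ and $\Gamma(p+Ty_2)$ in the variable $T$.

(ii) Let $\mathcal E$ be the event that $v(\tau)$ is defined, $\tau_1\ne0$ and the reader accepts. Its probability $\delta$ is noticeable. Let
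$$S=\{z_0:\ \Pr[\mathcal E,\ z=z_0]\ge\tfrac12\delta|F|^{-2m}\}.$$
Then $\Pr[\mathcal E,\ z\in S]\ge\delta/2$. Given $\tau_1\ne0$, the triple $(p,y_2,\tau_2)$ is uniform. So, for a noticeable fraction of lines $(p,y_2)$, there is a noticeable probability that $z\in S$ and the second call accepts. By induction and Lemma 3.2, some polynomial map $Q$ of degree at most $h_k^4$ equals $\Gamma$ on a set $S'\subseteq S$ of noticeable density.

By the definition of $S$, the event that $\mathcal E$ holds and $z\in S'$ has noticeable probability. Hence it has noticeable conditional probability for a noticeable fraction of pairs $(\tau,y_1)$. Fix such a pair. Apply induction to the first call, restricted to the $\tau_1\neq0$ with $z\in S'$. We obtain $g'$ of degree at most $h_k^4$ such that
$$Q(\gamma(\tau)+\tau_1y_1)=v(\tau)+\tau_1g'(\tau_1)$$
for a noticeable fraction of $\tau_1$. This is more than $h_k^4+1$ values, so the equation is an identity. Setting $\tau_1=0$ gives $v(\tau)=Q(\gamma(\tau))$. Finally, $Q\circ\gamma$ has degree at most $h_k^{2m+3}\le h_{k+1}^4$. □

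### 3.3. A Verifier with One Linear Query

Fix $k\ge1$, let $m$ be sufficiently large, and put $h=h_k$ and $M=2m^8$. The next verifier has a long random input $x$ and a short one $\rho$. Its essential feature is that one query is linear in $x$, while all the others contain $x$.

**LEMMA 3.4.** *For a graph with at most $h^M$ vertices, one can construct in time $h^{O(M)}$ a verifier of the following form, over a prime field with $h\le|F|\le h^{O(1)}$.*

*It picks $x\in F^{4M}$ and a string $\rho$ of $O(m)$ field elements uniformly. It queries tables $0,1,\dots,r$ once each, where $r$ is a constant. Table $0$ is queried at $(\alpha,\Lambda_\alpha x)$, where $\alpha$ is a function of $\rho$ and each $\Lambda_\alpha$ is linear. Table $\ell\ge1$ is queried at $(x,q_\ell(\rho))$ for some function $q_\ell$. Each answer has $O(m^6)$ field elements. Moreover:*

(i) *If the graph is 3-colorable, some tables are always accepted.*

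(ii) *Otherwise, place a list of answers at every position, and let $\mu$ be the expected total length of the $r+1$ queried lists. The probability that some choice of answers from these lists is accepted is at most $\theta_0\mu$, where $\theta_0=2h^{-1/(2r+6)}$.*

PROOF. Let $H=\{0,\dots,h-1\}\subseteq F$. After adding isolated vertices, identify the vertex set with $H^M$. Let $\mathrm{Eq}$ and $\mathrm{Adj}$ be the polynomials in $z=(z',z'')\in F^M\times F^M$, of degree less than $h$ in each variable, that extend the indicators of equality and adjacency. With $\chi(T)=T(T-1)(T-2)$, define the polynomial map
$$\Phi(z,a,b)=\Big(\chi(a),\ \ \mathrm{Eq}(z)(a-b),\ \ \mathrm{Adj}(z)\frac{\chi(a)-\chi(b)}{a-b}\Big).$$
For $a,b\in\{0,1,2\}$, the quotient polynomial vanishes exactly when $a\ne b$. So the graph is 3-colorable if and only if there are $f',f'':H^M\to F$ such that
$$\Phi(z,f'(z'),f''(z''))=0\quad\text{for all }z\in H^{2M}.\tag{4}$$

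We certify (4) by quotient polynomials, as in [3], and shorten the certificate by the inner-product protocol of [1]. Let $w=2m^4$, and index the $2M=w^2$ coordinates of $z$ as $z_{ij}$ with $1\le i,j\le w$. Put $Z(T)=\prod_{c\in H}(T-c)$. Let $\lambda_j(z,T)$ have degree less than $w$ in $T$ and take the value $Z(z_{ij})$ at $T=i$.

*The verifier.* Write $x=(p',y',p'',y'')\in(F^M)^4$. For $\alpha\in F^3$, put
$$\Lambda_\alpha x=(p'+\alpha_1y',\ p''+\alpha_2y'').$$
The string $\rho$ consists of $\alpha^0,\beta\in F^3$, an element $\tau\in F$, and the choices of $\mathcal R_k$. Set $\alpha=\alpha^0+\tau\beta$ and $z=\Lambda_\alpha x$.

Table 0 returns at $(\alpha,z)$ a tuple $v=(a,b,C,R_1,\dots,R_w)$. Here $a,b\in F$, each $R_j\in F^3$, and $C$ is a univariate polynomial of degree less than $2w$ with coefficients in $F^3$. Thus $v\in F^s$ with $s=9w+2$. The verifier makes three checks.

(a) $\sum_{i=1}^wC(i)=\Phi(z,a,b)$ and $C(\alpha_3)=\sum_j\lambda_j(z,\alpha_3)R_j$.

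(b) Three tables, queried at $(x,\alpha_1)$, $(x,\alpha_2)$ and $(x,\alpha_1,\alpha_2)$, return $a$, $b$ and $C$, respectively.

(c) $\mathcal R_k$ accepts $(\tau,v)$, using a proof indexed by $(x,\alpha^0,\beta)$.

It also queries a dummy table at $x$ and ignores the answer. The stated form and sizes follow.

*Proof of* (i). Extend $f',f''$ in (4) to polynomials of degree less than $h$ in each variable. Division by the polynomials $Z(z_{ij})$ gives
$$\Phi(z,f'(z'),f''(z''))=\sum_{i,j}Z(z_{ij})R_{ij}(z),\qquad\deg R_{ij}\le4Mh.$$
Let $R_j(z,T)$ have degree less than $w$ in $T$ and take the value $R_{ij}(z)$ at $T=i$. In table 0, put $a=f'(z')$, $b=f''(z'')$, $R_j=R_j(z,\alpha_3)$ and $C=\sum_j\lambda_j(z,T)R_j(z,T)$. Then (a) holds, and the tables in (b) can be filled consistently. Table 0 is a polynomial map of degree $O(Mh)<h^2$, and $(\alpha,z)$ is affine in $\tau$. Lemma 3.3(i) supplies the proofs for (c).

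*Proof of* (ii). We first treat ordinary tables.

**FACT.** *If some tables are accepted with probability at least $1/h$, then the graph is 3-colorable.*

PROOF. The point $(\alpha,z)$ is uniform in $F^{2M+3}$. Let $S$ be the set of points at which the conditional acceptance probability is at least $1/(2h)$. With probability at least $1/(2h)$, the verifier accepts and its point lies in $S$.

As $\tau$ varies, the point traces a line determined by $(x,\alpha^0,\beta)$. This line has a uniform base point and the independent direction $(\beta,\beta_1y',\beta_2y'')$. Its distribution is therefore within $2/|F|$ of uniform in total variation. By (c) and Lemmas 3.3 and 3.2, table 0 equals a polynomial map $Q$ of degree at most $h^4$ on a set $S'\subseteq S$ of noticeable density. By the definition of $S$, there is a noticeable probability that the verifier accepts with its point in $S'$.

After substituting $Q$, the equations in (a) have degree $h^{O(1)}$ and hold on $S'$. By the Schwartz–Zippel lemma, they hold identically.

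Next, suppose that a polynomial $P(\xi,\zeta)$ of degree $h^{O(1)}$ equals a function of $\xi$ with noticeable probability. By Cauchy–Schwarz, $P(\xi,\zeta)=P(\xi,\zeta')$ with noticeable probability, so $P$ does not depend on $\zeta$. Apply this, using (b), to the components $Q_a,Q_b,Q_C$ of $Q(\alpha,\Lambda_\alpha x)$, regarded as polynomials in $(x,\alpha)$. The first does not depend on $\alpha_2$, the second not on $\alpha_1$, and the third not on $\alpha_3$.

Taking $y''=-p''$ now gives $Q_a(0,p',p'')=Q_a((0,1,0),p',0)$. Thus $Q_a(0,z)=f'(z')$ for some function $f'$, and likewise $Q_b(0,z)=f''(z'')$.

Let $z\in H^{2M}$, so that all $\lambda_j(z,T)$ vanish. The second identity in (a), at $\alpha=(0,0,\alpha_3)$, shows that the polynomial $Q_C(0,z)$ vanishes at every $\alpha_3$. The first identity, at $\alpha=0$, then gives (4). □

Let $\delta$ be the probability in (ii), and put $t=h^{1/(r+3)}$. Discard all lists longer than $t$. This affects a run with probability at most $\mu/t$. Choose a random entry from each remaining non-empty list, and fill the other positions arbitrarily. The Fact gives
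$$\delta\le\mu/t+t^{r+1}/h=\mu/t+t^{-2}.$$
If $\mu\ge1/t$, then $\delta\le2\mu/t\le\theta_0\mu$.

Suppose that $\mu<1/t$. The non-empty positions of table 0 have density at most $\mu$, and so do those of the dummy table. If $\alpha$ and $\tilde\alpha$ differ in each of their first two coordinates, then $\Lambda_\alpha x$ and $\Lambda_{\tilde\alpha}x$ are independent and uniform. Hence two runs with the same $x$ and independent $\rho$ both meet non-empty lists in table 0 with probability at most $\mu^2+2\mu/|F|$. Cauchy–Schwarz over $x$ gives
$$\delta^2\le\mu\,(\mu^2+2\mu/|F|)\le3\mu^2/t.$$
Again $\delta\le\theta_0\mu$. This completes the proof of Lemma 3.4. □

### 3.4. The Grid Game

The usual conversion of a verifier into a game checks one random query. A cheating labeling may then fail on only a fraction $1/(r+1)$ of the edges. Instead, we arrange $m^2$ runs in a grid and check one row and one column together. Linearity allows the whole grid to be generated by two long random inputs. Linear structure was used for a related purpose by Dinur and Meir [12].

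A vertex of $U$ is a tuple $u=(x_0,x_1,\rho_1,\dots,\rho_m)$. Put $x(j)=x_0+jx_1$. For $1\le i,j\le m$, *run $(i,j)$* is the run of the verifier on $(x(j),\rho_i)$. A label of $u$ gives an accepted tuple of answers for each of the $m^2$ runs.

The edges at $u$ are indexed by *types* $\kappa=(i,j,\boldsymbol\ell)$. Here $\boldsymbol\ell$ assigns a table $\ell_{i'}\in\{1,\dots,r\}$ to each row $i'\ne i$. Thus $D=m^2r^{m-1}$. With $\alpha=\alpha(\rho_i)$, the edge of type $\kappa$ leads to the vertex
$$v(u,\kappa)=\Big(\kappa,\ \alpha,\ \Lambda_\alpha x_0,\ \Lambda_\alpha x_1,\ x(j),\ \big(q_{\ell_{i'}}(\rho_{i'})\big)_{i'\ne i}\Big).$$
Its map $\pi_e$ retains the answer from table 0 in every run of row $i$. It also retains the answer from table $\ell_{i'}$ in run $(i',j)$, for every $i'\ne i$.

**LEMMA 3.5.** *Let $m$ be sufficiently large. The grid game is satisfiable if the graph is 3-colorable, and is $(m^{-1/2},\,m^3D\theta_0)$-sound otherwise.*

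PROOF. The vertex $v(u,\kappa)$ determines the position of every retained answer. So the tables in Lemma 3.4(i) give a satisfying labeling.

Suppose that the graph is not 3-colorable, and let $\varphi$ be the indicator of an assignment of lists to $V$. Fix a row $i$ and distinct columns $j,j'$. Condition on $x(j')$ and on all $\rho_{i'}$ with $i'\ne i$. The remaining pair $(x(j),\rho_i)$ is a uniform random input of the verifier. Under this conditioning, two observations hold.

- For a type $\kappa=(i,j',\boldsymbol\ell)$, the vertex $v(u,\kappa)$ is determined by the position that run $(i,j)$ queries in table 0. Indeed, $\Lambda_\alpha x(j)$ and $\Lambda_\alpha x(j')$ determine $\Lambda_\alpha x_0$ and $\Lambda_\alpha x_1$.
- For a type $\kappa=(i',j,\boldsymbol\ell)$ with $i'\ne i$, the vertex $v(u,\kappa)$ is determined by the position that run $(i,j)$ queries in table $\ell_i$. Indeed, that position consists of $x(j)$ and $q_{\ell_i}(\rho_i)$.

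In both cases, each label listed at $v(u,\kappa)$ contains an answer to the query in question. Collect these answers over all such types. This defines lists for the tables of the verifier. Each type contributes to at most one table. Hence the expected total length of the queried lists, averaged over the conditioning, is at most $D\|\varphi\|_1$.

Call $u$ *exceptional* if, for some triple $(i,j,j')$, run $(i,j)$ accepts some answers from the lists defined for that triple. By Lemma 3.4(ii), the fraction of exceptional vertices is at most $m^3D\theta_0\|\varphi\|_1$. It remains to show that $G\varphi(u)\le m^{-1/2}$ for every other $u$.

Fix such a vertex and a label of it. Call a type a *hit* if the image of the label along that edge is listed. Let $I_j$ be the set of rows $i$ for which some type $(i,j,\boldsymbol\ell)$ is a hit.

*Case 1: $|I_j|\le\sqrt m$ for all $j$.* Then the fraction of hits is at most $m^{-1/2}$.

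*Case 2: $|I_{j'}|>\sqrt m$ for some $j'$.* Fix $j\ne j'$. For $i\in I_{j'}$, consider the lists defined for $(i,j,j')$. The answer of run $(i,j)$ from table 0 is listed, because some type $(i,j',\boldsymbol\ell)$ is a hit. Since $u$ is not exceptional, the answer from some table $\ell^*(i)\ge1$ is not listed.

Consequently, a type $(i',j,\boldsymbol\ell)$ can be a hit only if $\ell_i\ne\ell^*(i)$ for every $i\in I_{j'}\setminus\{i'\}$. Allowing for column $j'$ itself, the fraction of hits is at most
$$1/m+(1-1/r)^{\sqrt m-1}\le m^{-1/2}.\qquad\square$$

PROOF OF THEOREM 3.1. Choose $k\ge1$ with $k/(k+9)\ge1-\varepsilon$. Let $m$ be the least integer such that
$$\log h^M=2m^{k+8}\log(2m)\ge\log N.$$
Then $m$ is large when $N$ is large, and $h^M=N^{O(1)}$. Every vertex and label of the grid game is described by $O(m^8)$ field elements. The game can therefore be written down in time $h^{O(M)}=N^{O(1)}$.

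Put $L=m^k$. Then $(\log N)^{k/(k+9)}\le L=O(\log N)$. Take the product of $2k$ copies of the grid game. It is satisfiable if the graph is 3-colorable. Otherwise, by Lemmas 3.1 and 3.5, it is $(1/L,\theta)$-sound with
$$\theta=2km^3D\theta_0\le2^{O(m)-\Omega(L\log m)}\le2^{-6L}.\qquad\square$$

## 4. The Matrix Discrepancy Problem

We now turn to the following problem.

**Matrix Discrepancy**

*Instance:* A rational symmetric matrix $A$.

*Question:* Compute $\operatorname{disc}(A)$.

### 4.1. From Games to Matrices

Theorem 2.3 follows at once from Theorem 3.1 and the next result.

**THEOREM 4.1.** *Given a game $G$ and an integer $L\ge1$, one can construct a rational orthogonal projection $A$, of order at least $L$ and with zero row sums, such that:*

(i) *if $G$ is satisfiable, then $\operatorname{disc}(A)\ge1/48$;*

(ii) *if $G$ is $(1/L,2^{-6L})$-sound, then $\operatorname{disc}(A)\le272/L$.*

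*The time is polynomial in $2^L$ and the size of $G$. If all degrees and label sets of $G$ have size $2^{O(L)}$, then each row of $A$ has $2^{O(L)}$ non-zero entries.*

PROOF. We use signed hashing, as in [7], at $L$ levels. Each level merges four times as many edges as the previous one and separates four times as many labels. A satisfying labeling will give entries of comparable size at all levels. In a sound game, no vector will do so.

Delete the isolated vertices of $V$, and replace each vertex of $U$ by $4^L$ copies. This preserves both hypotheses, and every $v\in V$ now has degree $D_v\ge4^L$. Let $\Delta_v$ be the power of two with $D_v\le\Delta_v<2D_v$.

For each $v$ and each *level* $Q\in\{4,4^2,\dots,4^L\}$, take three independent random functions with uniform values:

- a pairwise independent hash of the edges at $v$ into $\Delta_v/Q$ buckets;
- a pairwise independent hash of $B$ into $Q$ buckets;
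- 4-wise independent signs $\sigma(e,a)$, for $e$ at $v$ and $a\in\Sigma_{u_e}$.

Truncations of random cubic polynomials over one binary field provide these functions. We can thus use a common seed space $\Xi$, of size polynomial in the largest degree and the largest label set. The two hashes divide the pairs $(e,b)$ at $v$ into $\Delta_v$ *cells*.

Define a matrix $T$ whose columns are the pairs $(u,a)$ with $a\in\Sigma_u$. For each vertex $v$, level $Q$, seed and cell $c$, it has $Q$ identical rows. On these rows, $y=T\psi$ takes the value
$$Q^{-1/2}\sum_{(e,a):\ (e,\pi_e(a))\in c}\sigma(e,a)\,\psi(u_e,a).$$
Put
$$w(e,b)=\sum_{a:\ \pi_e(a)=b}\psi(u_e,a)^2,\qquad W=\sum_{e,b}w(e,b)=D\|\psi\|^2,$$
and let $w(c)$ be the total weight in a cell. Over the random signs, the value on a row of $c$ satisfies
$$\mathbb E\,y_i=0,\qquad\mathbb E\,y_i^2=w(c)/Q,\qquad\mathbb E\,y_i^4\le3w(c)^2/Q^2.\tag{5}$$
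Hence the entries of $y$ sum to zero, and $\|y\|^2=|\Xi|LW$. It follows that $A=TT^T/(|\Xi|LD)$ is the orthogonal projection onto the range of $T$, and that it has zero row sums. It is rational because each $Q$ is a square.

The size bounds are immediate. When degrees and label sets have size $2^{O(L)}$, every row and column of $T$ has $2^{O(L)}$ non-zero entries, and so does every row of $A$.

(i) Let $\psi$ be the indicator of a satisfying labeling of $U$, and put $Z=\|y\|^2=|\Xi|L|E|$. Fix $v$ and $Q$. All edges at $v$ give the same label, so for each seed at most $\Delta_v$ of the corresponding entries of $y$ are non-zero. Pairwise independence gives $\mathbb E\sum_cw(c)^2\le2QD_v$.

Summing over $v$ and $Q$, we see that $y$ has at most $2Z$ non-zero entries and that $\sum_i y_i^4\le6Z$. Hölder's inequality gives $\sum_i|y_i|\ge Z/\sqrt6$. Let $I$ be the set of positive entries. Then $|I|\le2Z$ and $\langle\mathbf 1_I,y\rangle\ge Z/(2\sqrt6)$. By (1), $\operatorname{disc}(A)\ge1/48$.

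(ii) This part rests on the following estimate.

**FACT.** *For every $\psi$, at most $68|\Xi|W$ entries of $T\psi$ exceed 1 in absolute value.*

PROOF. We bound the expected number of such entries for a random seed. Put
$$w(e)=\sum_bw(e,b),\qquad w_v(b)=\sum_{e\ni v}w(e,b),\qquad W_v=\sum_bw_v(b).$$
Give each pair $(e,b)$ at $v$ the score
$$s(e,b)=\max\big\{w(e,b),\ \sqrt{w(e)},\ W_v/\Delta_v\big\}.$$

First count all rows of the cells that contain a pair of score greater than their level $Q$. A pair with $w(e,b)>Q$ accounts for $Q$ rows. An edge with $w(e)>Q^2$ accounts for at most $Q^2$ rows. A vertex with $W_v>Q\Delta_v$ accounts for $Q\Delta_v$ rows. Summing the three geometric series in $Q$ gives at most $4W$ rows.

In the remaining cells, all scores are at most $Q$. Call $b$ *popular* at $v$ if $w_v(b)>D_v/L$. Write $w(c)=w'(c)+w''(c)$, where $w'$ comes from the popular labels. By (5), the expected number of rows of $c$ with $|y_i|>1$, over the signs, is at most
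$$\min\{w(c),\ 3w(c)^2/Q\}\le2w'(c)+12w''(c)^2/Q.\tag{6}$$

Consider a pair $(e,b)$ with $b$ unpopular and score $s\le Q$. The expected weight of its cell is at most
$$w(e,b)+\frac{w(e)}Q+\frac{Q\,w_v(b)}{\Delta_v}+\frac{W_v}{\Delta_v}\le3s+\frac QL.$$
The sum of $3s/Q+1/L$ over the levels $Q\ge s$ is at most 5. Multiply by $w(e,b)$ and sum over all pairs. The last terms in (6) have expected total at most $60W$.

Finally, let $\varphi$ be the indicator of the popular labels. Then $\|\varphi\|_1\le LW/|E|$. Every edge $e$ that meets a remaining cell satisfies $\sum_a\psi(u_e,a)^2=w(e)\le16^L$. Let $U'$ be the set of vertices $u$ with $\sum_a\psi(u,a)^2\le16^L$. At each level, (3) gives
$$\sum_cw'(c)\le D\sum_{u\in U'}G\varphi(u)\sum_a\psi(u,a)^2\le\frac WL+16^L|E|\,2^{-6L}\|\varphi\|_1\le\frac{2W}L.$$
Over the $L$ levels, the terms $2w'(c)$ contribute at most $4W$. The total is $68W$. □

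By scaling, at most $68\|y\|^2/(L\tau^2)$ entries of any $y$ in the range of $T$ exceed $\tau$ in absolute value. Its $i$th largest absolute entry is therefore at most $\sqrt{68/(Li)}\,\|y\|$. Hence $|\langle\mathbf 1_I,y\rangle|\le2\sqrt{68|I|/L}\,\|y\|$ for every $I$, and (1) proves (ii). □

### 4.2. Regular Graphs

Let $\mathbf J$ denote an all-ones matrix. The discrepancy of a $d$-regular graph on $n$ vertices with adjacency matrix $X$ is $\operatorname{disc}(X-(d/n)\mathbf J)$. The second largest absolute eigenvalue of $X$ approximates it within $O(\log n)$ [5], [6].

**THEOREM 4.2.** *There is an absolute constant $C$ such that the following holds for every $\varepsilon>0$. Among $n/2$-regular graphs on $n$ vertices, it is NP-hard to distinguish those of discrepancy at most $C\sqrt n$ from those of discrepancy at least $\sqrt n(\log n)^{1-\varepsilon}$.*

PROOF. Take $A=(a_{ij})$, of order $n_0$, and $L$ from Theorem 2.3 with $\varepsilon/2$. Choose a prime $p$ between $2n_0L$ and $4n_0L$, and put $b=p^4$. Let $\mathbf J$ have order $b$.

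We have $\operatorname{disc}(A\otimes\mathbf J)=b\operatorname{disc}(A)$. For the lower bound, take unions of blocks. For the upper bound, split $I$ and $J$ into their $b$ slices $I_t$ and $J_t$, and use $\sum_t\sqrt{|I_t|}\le\sqrt{b|I|}$ and the same inequality for $J$.

Since $|a_{ij}|\le1$, we can choose $f_{ij}=f_{ji}:\mathbb F_p\to\{\pm1\}$ with mean within $1/p$ of $a_{ij}$. Let $S$ be the symmetric matrix with entry $f_{ij}(\langle x,y\rangle)$ in position $((i,x),(j,y))$, where $x,y\in\mathbb F_p^4$. A non-trivial additive character applied to $\langle x,y\rangle$ gives a matrix of norm $\sqrt b$. Expanding each $f_{ij}$ in characters therefore yields
$$\|S-A\otimes\mathbf J\|\le n_0(b/p+p\sqrt b)\le b/L.$$

Let $R$ be the power of two with $(b/L)^2\le R<2(b/L)^2$, and note that $R\ge n_0b$. Take a symmetric Hadamard matrix of order $R$. Replace a leading principal block by $S$, and then set the diagonal to $-1$. The resulting matrix $S'$ differs from $A\otimes\mathbf J$, padded with zeros, by at most $2\sqrt R+b/L+2\le5\sqrt R$ in norm. Thus $\operatorname{disc}(S')$ is $\Omega(L\sqrt R)$ in case (i) of Theorem 2.3, and is at most $277\sqrt R$ in case (ii).

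The positive entries of
$$\begin{pmatrix}S'&-S'\\-S'&S'\end{pmatrix}$$
define a simple $R$-regular graph on $n=2R$ vertices. Its discrepancy lies between $\operatorname{disc}(S')/2$ and $2\operatorname{disc}(S')$. Since $n=N^{O(1)}$, the theorem follows. □

REMARK. Inequality (2) holds for every matrix. Applied to $S'$, it shows that Theorem 2.2 for uniform layers holds even when all entries are $\pm1$.

### 4.3. Sparse Matrices

For sparse matrices we can remove the loss in the exponent.

**THEOREM 4.3.** *For symmetric matrices with at most $d\ge2$ non-zero entries per row, the spectral norm approximates the discrepancy within $O(\log d)$. There is an absolute constant $c>0$ such that, for every sufficiently large fixed $d$, approximation within $c\log d$ is NP-hard.*

PROOF. Bilu and Linial [5, Lemma 3.3] proved that a symmetric matrix of discrepancy $\alpha>0$, whose rows have $\ell_1$-norm at most $\Lambda$, has norm $O(\alpha(1+\log(\Lambda/\alpha)))$. No entry exceeds $\alpha$ in absolute value, so we may take $\Lambda=d\alpha$.

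For hardness, we use the PCP theorem in Dinur's form [9]. For some $\delta>0$, it is NP-hard to distinguish satisfiable binary constraint systems from those in which every assignment violates a fraction at least $\delta$ of the constraints. The alphabet has constant size, and the constraint graph is regular, with constant degree and constant spectral gap.

Form the game $G$ in which $U$ is the set of constraints, labeled by their satisfying pairs, and each constraint is joined to its two variables. It is satisfiable if the system is. Put $\|\varphi\|_2^2=\mathbb E_v\sum_b\varphi(v,b)^2$. Following the treatment of expanding games in [14], we show that negative instances satisfy
$$\mathbb E_u(G\varphi(u))^2\le\gamma\|\varphi\|_2^2\quad\text{for all }\varphi\ge0,\tag{7}$$
with an absolute constant $\gamma<1$.

Normalize $\|\varphi\|_2=1$, and put $f(v)=(\sum_b\varphi(v,b)^2)^{1/2}$. For a constraint on $(v,v')$, let $x,y$ be the two values of $\varphi$ at a maximizing label, or zeros if there is no label. Then
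$$\zeta:=1-\mathbb E(G\varphi)^2=\mathbb E\Big[\frac{f(v)^2-x^2}2+\frac{f(v')^2-y^2}2+\frac{(x-y)^2}4\Big].$$
Since $0\le x\le f(v)$ and $0\le y\le f(v')$, we get $\mathbb E(f(v)-f(v'))^2\le12\zeta$. By the spectral gap, $f$ has variance $O(\zeta)$. Hence $f\ge1/2$ outside a fraction $O(\zeta)$ of the variables.

Assign to each $v$ a label that maximizes $\varphi(v,\cdot)$. A violated constraint has $x^2\le f(v)^2/2$ or $y^2\le f(v')^2/2$. By Markov's inequality, only a fraction $O(\zeta)$ of the constraints is violated. So $\zeta=\Omega(\delta)$, which proves (7).

By the inequality $G\varphi\le G_1G_2\varphi$ for products, the product of $t$ copies satisfies (7) with $\gamma^t$. Since $(x-1/L)_+\le Lx^2$, that product is $(1/L,L\gamma^t)$-sound. Choose $t=O(L)$ with $L\gamma^t\le2^{-6L}$. All degrees and label sets then have size $2^{O(L)}$. Theorem 4.1 gives a gap $\Omega(L)$ with $2^{O(L)}$ non-zero entries per row. Take $L$ to be a small constant multiple of $\log d$. □

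## 5. Conclusion

We close with two remarks. First, for each of the four kinds of plaid layer and every fixed number of layers, thresholding singular vectors attains the best possible power of $\log n$ unless $\mathrm{P}=\mathrm{NP}$. This is a worst-case statement about the explained sum of squares. It makes no claim about approximation ratios for the residual.

Second, Theorem 4.3 is tight up to a constant factor, but Theorems 2.2 and 4.2 leave a factor $(\log n)^\varepsilon$. All of this loss arises in Theorem 3.1. We do not know whether that theorem holds with $L=\Omega(\log N)$. If it does, Theorem 4.1 closes the remaining gap.
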